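# A sharp fee threshold for the dynamic programming equation of an order book model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baradel, Bouchard, Evangelista and Mounjid characterize the value function of a market maker as the unique viscosity solution of a quasi-variational inequality. They assume that a strict supersolution exists, and verify this when the number of orders is capped and their sizes are bounded. We show that the capped problem needs no such assumption, and we treat the uncapped problem, where the assumption never holds. Among functions comparable to the utility, the uncapped equation has exactly one solution if the fee per order exceeds a critical value, and none if the fee is below it. At the critical fee it has infinitely many, provided that regenerated queues are bounded and their law depends on prices only through the spread. We bound the critical fee explicitly and show that it can be positive. For the uncapped pair trading problem, uniqueness in the same class holds if and only if the fee is positive.

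## 1 Introduction

In order book models of the type studied in [6, 9], the orders of a participant change the law of future prices. The value of such a participant is usually computed from a dynamic programming equation, so one needs to know when this equation determines it. The question is delicate when orders can be sent arbitrarily often. An order can be posted and cancelled without any effect, and a sequence of orders may move prices at a profit.

Our starting point is the model of Baradel, Bouchard, Evangelista and Mounjid [5]. A market maker (MM) with exponential utility $U$ pays a fee $\varrho\ge0$ per order, sends at most $J_\circ\le\infty$ orders, and keeps his inventory in $[-I^*,I^*]$. Theorem 3.1 of [5] states that his value function $v$ is the unique viscosity solution of a quasi-variational inequality in a growth class $\mathbf L^{\exp}_\infty$. It assumes a regularity property of the nonlocal operators and the existence of a coercive strict supersolution. Remark 3.4 of [5] provides this supersolution for $J_\circ<\infty$ and kernels with bounded supports, and leaves the case $J_\circ=\infty$ open.

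The aim of this paper is to remove these assumptions and to find what replaces the theorem when $J_\circ=\infty$. We work in the model of [5], with the conventions of Remark 3.1 below. We first show that $v$ is always Lipschitz in time and solves the equation, and that it is the unique solution in $\mathbf L^{\exp}_\infty$ whenever $J_\circ<\infty$.

For $J_\circ=\infty$, the strict supersolution required in [5] cannot exist, and $0$ is always a solution. We therefore use the class $\mathbf L_U$ of functions whose ratio to $U$ lies between two positive constants. Let $\varrho_*$ be the best long-run certainty-equivalent gain per order that the MM can make while nobody else acts. The number of solutions in $\mathbf L_U$ is then as follows (Theorems 3.1 and 3.2).

| Fee | Solutions in $\mathbf L_U$ | Additional assumption |
|---|---|---|
| $\varrho>\varrho_*$ | exactly one, namely $v$ | none |
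| $\varrho=\varrho_*$ | infinitely many | bounded regeneration, depending on prices only through the spread |
| $\varrho<\varrho_*$ | none | none |

We next relate $\varrho_*$ to the parameters of the book. It vanishes if every queue uncovered by a price move holds at least $I^*$ units. For homogeneous books with bounded regeneration, in which refills are no larger than uncovered queues, one explicit inequality decides whether $\varrho_*=0$ for all $I^*$. We also obtain a first-order error bound for a time discretization. For the high-frequency trader of [5] with $J_\circ=\infty$, we prove that uniqueness in $\mathbf L_U$ holds exactly when $\varrho>0$.

These results connect two lines of work. The first concerns uniqueness in impulse control. Perturbation by a strict solution goes back to Ishii [11], see also [4, 14, 15], and we use it here. Signed switching costs are treated under no-loop conditions in [12, 14]. An example of Gomes reported in [2] shows that a loop of zero cost can destroy uniqueness. For jump processes with exponential utility and non-negative costs, [8] identifies the value as an extremal solution. In our problem the effect of an impulse on wealth is random and of either sign, and the existence of a strict solution is the point to be decided. The second line concerns price manipulation in the sense of Huberman and Stanzl [10]; see [3] for a recent market making model in which manipulation is examined alongside the finiteness of the value. Here a manipulation rate is the exact threshold for well-posedness of the equation. Our construction of $v$ follows the idea of Nisio [13]. Passing from a growth rate to a positive sub-eigenfunction is a standard device of nonlinear Perron–Frobenius theory, see [1].

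The paper is organized as follows. Section 2 describes the book. Section 3 treats the MM's problem, and Section 4 estimates the critical fee. Section 5 deals with pair trading.

## 2 The order book and the prior of the agents

We fix a horizon $T>0$ and a tick $\mathfrak d>0$. The best quotes $p=(p^{\mathfrak b},p^{\mathfrak a})\in(\mathfrak d\mathbb Z)^2$ have spread $\mathfrak d$ or $2\mathfrak d$. Their queues have sizes $q=(q^{\mathfrak b},q^{\mathfrak a})\in(\mathbb N^*)^2$. The mid-price is $m=(p^{\mathfrak b}+p^{\mathfrak a})/2$. Four instructions are available on each side.

- An aggressive order removes units from the front of the queue, at most all of them.
- A limit order joins the back of the queue.
- If the spread is $2\mathfrak d$, a limit order can be placed inside it. The quote moves inward by one tick and the order forms the new queue.
- A cancellation removes units without a trade.

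A *message* $c$ is either one aggressive order, or one or two of the other instructions, with at most one per side. At most one instruction of a message empties a queue or enters the spread, and it is processed last.

When a queue is emptied, a triple $(\epsilon,\epsilon^{\mathfrak b},\epsilon^{\mathfrak a})\in\{0,1\}\times(\mathbb N^*)^2$ is drawn from a probability kernel $\lambda(\cdot|p,q,c)$. Suppose that the ask is emptied; the bid is symmetric.

- If $\epsilon=0$, prices do not move and the ask is *refilled* with $\epsilon^{\mathfrak a}$ units.
- If $\epsilon=1$, the ask moves up one tick and *uncovers* a queue of size $\epsilon^{\mathfrak a}$. If the spread was $2\mathfrak d$, the bid also moves up one tick and its new queue has size $\epsilon^{\mathfrak b}$.

Messages of the other participants arrive with intensity $\beta(dc|p,q)$, whose total mass is at most a constant $\bar\gamma>0$. Unless stated otherwise, nothing else is assumed on $\lambda$ and $\beta$.

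Throughout, $C$ denotes a positive constant that may change from line to line. We write $f\asymp f'$ if $C^{-1}f'\le f\le Cf'$.

## 3 The market maker's control problem

### 3.1 Strategies and state dynamics

The MM has cash $g\in\mathfrak d\mathbb Z$ and inventory $i\in\mathbb Z$, and has sent $j\le J_\circ$ messages. He has $n=(n^{\mathfrak b},n^{\mathfrak a})$ units resting in the queues, with $b=(b^{\mathfrak b},b^{\mathfrak a})$ units ahead of them. Given an integer $I^*\ge1$, the state $z=(p,q,g,i,n,b,j)$ ranges over the countable set $D_Z$ defined by
$$i+n^{\mathfrak b}\le I^*,\qquad i-n^{\mathfrak a}\ge-I^*,\qquad b+n\le q .$$
We write $\tilde q=q-n$ for the volumes of the other participants. Regenerated queues belong to them.

The set $\mathbf C(z)$ of messages available to the MM is empty if $j=J_\circ$. Otherwise, on the bid side, he may sell aggressively up to $\min\{q^{\mathfrak b},I^*+i-n^{\mathfrak a}\}$ units, post up to $I^*-i$ units if $n^{\mathfrak b}=0$, or cancel up to $n^{\mathfrak b}$ units. The ask side is symmetric. Thus $\mathbf C(z)$ is finite, and for $j<J_\circ$ it contains a message that involves no trade. Trades take place at the current quote in order of priority. A trade with himself changes neither $g$ nor $i$.

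**Remark 3.1.** The formulas printed in [5] need a few conventions in order to keep the state in $D_Z$ and to match their verbal description. We use the following ones. Messages of the other participants leave $j$ unchanged and do not cancel the MM's units. The bounds on aggressive orders involve $n$ rather than $b$. A queue created inside the spread has exactly the posted size. Units of the MM in a queue that is replaced are withdrawn. Theorem 3.1 is insensitive to such details: its proof uses only the bounds (3.2) below, the finiteness of $\mathbf C(z)$, and the fact that $j$ counts the MM's messages.

An admissible control sends available messages, in a non-anticipative way, at strictly increasing times that are a.s. distinct from the arrival times of the other messages. As in [5], the number of its messages is bounded by a constant that may depend on the control.

### 3.2 The value function and the critical fee

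For $\eta,\kappa>0$ and $\varrho\ge0$, set
$$U(z)=-\exp\Big(-\eta\big\{g+i^+p^{\mathfrak b}-i^-p^{\mathfrak a}-\kappa([i^+-q^{\mathfrak b}]^++[i^--q^{\mathfrak a}]^+)-\varrho j\big\}\Big).$$
For $t<T$, let $v(t,z)$ be the supremum of $\mathbb E[U(Z_T)]$ over admissible controls, where the state process starts from $Z_{t-}=z$.

We introduce the marked wealth $Y=g+im$ and the weight $\Psi=e^{-\eta(Y-\varrho j)}$. Then
$$\Psi\le-U\le e^{\eta I^*(\mathfrak d+\kappa)}\Psi.\tag{3.1}$$
One message moves each quote by at most one tick and makes the MM trade at most $2I^*$ units. Relative to $m$, his aggressive trades lose money and his passive trades make money. Hence
$$|\Delta p^{\mathfrak b}|\le\mathfrak d,\qquad
\Delta Y\in\begin{cases}[-3I^*\mathfrak d,\ I^*\mathfrak d]&\text{for a message of the MM,}\\ [-I^*\mathfrak d,\ 3I^*\mathfrak d]&\text{for any other message.}\end{cases}\tag{3.2}$$

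We use two classes of functions on $[0,T)\times D_Z$:
$$\mathbf L^{\exp}_\infty=\{\varphi:\ |\varphi|\le Ce^{-\eta(g-I^*|p^{\mathfrak b}|-\varrho j)}\},\qquad \mathbf L_U=\{\varphi:\ -\varphi\asymp-U\}\subset\mathbf L^{\exp}_\infty .$$
The first is the class of [5]. The second consists of the negative functions whose certainty equivalent stays within a bounded distance of the liquidation value.

Let $J_\circ=\infty$. A *burst* is an adaptive sequence of messages of the MM with no other message in between. We write $Z_l$ and $Y_l$ for the state and the marked wealth after $l$ messages. Define $a_k$ by
$$e^{-\eta a_k}=\inf\mathbb E\big[e^{-\eta(Y_k-Y_0)}\big],$$
where the infimum is over all initial states and all bursts of $k$ messages. Conditioning shows that $(a_k)$ is subadditive, and (3.2) gives $a_k\le kI^*\mathfrak d$. From a state with $n=0$, the MM can post one unit at the back of a queue and cancel it, indefinitely, without changing $Y$. We call this the *idle burst*. It shows that $a_k\ge0$. The **critical fee** is
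$$\varrho_*:=\lim_{k\to\infty}\frac{a_k}{k}=\inf_{k\ge1}\frac{a_k}{k}\in[0,I^*\mathfrak d].$$
It does not depend on $\varrho$, $\beta$, $\kappa$ or $T$.

### 3.3 The dynamic programming equation

Let $\mathcal I$ be the generator of the state process when the MM does not act. Let $\mathcal K^c\varphi(z)$ be the expected value of $\varphi$ after he sends $c$, and put $\mathcal K\varphi(z)=\max_{c\in\mathbf C(z)}\mathcal K^c\varphi(z)$, with $\max\emptyset=-\infty$. The equation of [5] is
$$\begin{aligned}\min\{-\partial_t\varphi-\mathcal I\varphi,\ \varphi-\mathcal K\varphi\}&=0&&\text{on }[0,T)\times D_Z,\\ \min\{\varphi-U,\ \varphi-\mathcal K\varphi\}&=0&&\text{on }\{T\}\times D_Z.\end{aligned}\tag{3.3}$$
Sub- and supersolutions are semicontinuous and are meant in the viscosity sense, with extrema taken relative to the domain. The nonlocal terms act on the function itself. By monotone approximation, this is equivalent to letting them act on global test functions. A function on $[0,T)\times D_Z$ is a *solution* if its upper and lower semicontinuous envelopes on $[0,T]\times D_Z$ are a subsolution and a supersolution, respectively.

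**Remark 3.2.** Let $J_\circ=\infty$. Assumption 3.2 of [5] asks for a function $\psi$ with $\psi-\mathcal K\psi\ge\iota>0$, and its coercivity condition makes $\psi$ positive for large $|z|$. Along the idle burst, the first condition forces $\psi\to-\infty$, while $|z|\ge j\to\infty$. So this assumption never holds. Moreover, $\varphi\equiv0$ solves (3.3). Uniqueness in $\mathbf L^{\exp}_\infty$ therefore fails whenever $v\not\equiv0$.

It is convenient to reverse time and sign. Put
$$w(\tau,z)=-e^{\bar\gamma\tau}\varphi(T-\tau,z),\qquad\mathcal B=\mathcal I+\bar\gamma,\qquad\mathcal Mw=\min_{c\in\mathbf C(\cdot)}\mathcal K^cw .$$
With $f=-U$, equation (3.3) becomes
$$\begin{aligned}\max\{\partial_\tau w-\mathcal Bw,\ w-\mathcal Mw\}&=0&&\text{for }\tau\in(0,T],\\ \max\{w-f,\ w-\mathcal Mw\}&=0&&\text{for }\tau=0,\end{aligned}\tag{3.4}$$
and subsolutions and supersolutions are exchanged. The kernel $\mathcal B$ is non-negative with mass $\bar\gamma$. The operator $\mathcal M$ is monotone, positively homogeneous and superadditive. When $J_\circ=\infty$, backward induction gives
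$$\inf_{D_Z}\ \mathcal M^k\Psi/\Psi=e^{\eta(k\varrho-a_k)}.\tag{3.5}$$

Let $\omega=\Psi e^{2\eta I^*|p^{\mathfrak b}|}$. All sub- and supersolutions of (3.4) are assumed to satisfy $|w|\le C\omega$, which is the case if $\varphi\in\mathbf L^{\exp}_\infty$. By (3.2), there is $C_0$ such that $\mathcal B\omega\le C_0\omega$ and $\mathcal K^c\omega\le C_0\omega$. Fatou's lemma then shows that $\mathcal B$ and $\mathcal M$ preserve upper and lower semicontinuity in $\tau$.

We construct a solution for an arbitrary initial datum $f\asymp\Psi$, since this generality is needed in Section 3.5. By (3.2), $\mathcal Bf\le\Gamma f$ for some $\Gamma>0$. For $f=-U$, (3.1) and (3.2) allow the choice
$$\Gamma=\bar\gamma\,e^{\eta I^*(2\mathfrak d+\kappa)}.\tag{3.6}$$
Set $\Theta u=\min\{u,\mathcal Mu\}$ and
$$V^f(\tau)=\inf\Big\{e^{h_0\mathcal B}\,\Theta\,e^{h_1\mathcal B}\cdots\Theta\,e^{h_k\mathcal B}f:\ k\ge0,\ h_l\ge0,\ \textstyle\sum_l h_l=\tau\Big\}.\tag{3.7}$$

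**Proposition 3.1.** *The function $V=V^f$ is a continuous solution of (3.4). For $0\le\tau\le\tau+h\le T$,*
$$0\le V(\tau)\le V(\tau+h)\le e^{\Gamma h}V(\tau),\tag{3.8}$$
$$V(\tau+h)\le V(\tau)+\int_\tau^{\tau+h}\mathcal BV(s)\,ds.\tag{3.9}$$
*Every subsolution of (3.4) on an interval $[0,T']$, $T'\le T$, lies below $V$.*

**Proof.** *Step 1: the subsolution property.* Call the expressions in (3.7) words. Shortening the durations $h_l$ decreases a word, and adding $h$ to $h_k$ multiplies it by at most $e^{\Gamma h}$. This gives (3.8). In particular $V\le e^{\Gamma T}f$, the function $V(\cdot,z)$ is Lipschitz, and $\mathcal BV$ and $\mathcal K^cV$ are continuous in $\tau$.

A word is determined by the multiset of dates at which $\Theta$ is applied, and adding a date decreases it. Since $D_Z$ is countable, some sequence of words $u_k$ decreases pointwise to $V(\tau)$. Both $\Theta u_k$ and $e^{h\mathcal B}u_k$ are words. Dominated convergence therefore yields $V\le\mathcal MV$ and $V(\tau+h)\le e^{h\mathcal B}V(\tau)$. The last inequality gives $\partial_\tau V\le\mathcal BV$ a.e., which is (3.9).

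By induction, $\Theta^{k+1}f=\min\{f,\mathcal M\Theta^kf\}$. Hence
$$V(0)=\lim_k\Theta^kf=\min\{f,\mathcal MV(0)\}.\tag{3.10}$$
So $V$ is a subsolution and satisfies the initial condition.

*Step 2: maximality.* Let $w$ be a subsolution on $[0,T']$. Fix $\tau<T'$ and $r>2C_0$, and put $u(s)=e^{(s-\tau)\mathcal B}w(\tau)$. Suppose that
$$\alpha:=\sup_{[\tau,T']\times D_Z}e^{-rs}(w-u)/\omega>0 .$$
Choose $z$ at which the maximum over $s$, say $\alpha_z$, exceeds $\alpha/2$. It is attained at some $s_0>\tau$. The function $u+\alpha_ze^{rs}\omega$ touches $w(\cdot,z)$ from above at $s_0$, so at $(s_0,z)$
$$r\alpha_ze^{rs_0}\omega\le\mathcal B(w-u)\le\alpha C_0e^{rs_0}\omega .$$
This contradicts $r>2C_0$. Thus $w(\tau+h)\le e^{h\mathcal B}w(\tau)$. Since $w=\Theta w$ and $w(0)\le f$, the function $w$ lies below every word, and so below $V$.

*Step 3: the supersolution property.* Suppose that $V<\mathcal MV$ at $(\tau_0,z)$, with $\tau_0<T$. Define $\tilde V$ on $[0,\tau_0+\delta]\times D_Z$ by replacing $V(\tau,z)$, for this $z$ and for $\tau\ge\tau_0$, by
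$$V(\tau_0,z)+\int_{\tau_0}^\tau\mathcal BV(s,z)\,ds .$$
By (3.9), $\tilde V\ge V$. It follows that $\tilde V$ also satisfies (3.9). For small $\delta$ we have $\tilde V\le\mathcal MV\le\mathcal M\tilde V$. So $\tilde V$ is a subsolution, and Step 2 gives $\tilde V=V$. Therefore $V$ is $C^1$ in $\tau$ on the relatively open set $\{V<\mathcal MV\}$, where $\partial_\tau V=\mathcal BV$. ∎

From now on, $f=-U$ and $V=V^{-U}$.

**Proposition 3.2.** *For $t<T$, we have $v(t,\cdot)=-e^{-\bar\gamma(T-t)}V(T-t)$.*

**Proof.** Let $u(t)=e^{-\bar\gamma(T-t)}V(T-t)$. This function is Lipschitz in $t$ and satisfies $\partial_tu+\mathcal Iu\ge0$ a.e., $\mathcal K^cu\ge u$ and $u(T)\le f$. Consider a control with at most $k$ messages. By (3.2), $\Psi(Z_s)\le\Psi(z)e^{C(k+N)}$, where the number $N$ of other messages is dominated by a Poisson variable. Dynkin's formula therefore applies and gives $u(t,z)\le\mathbb E[f(Z_T)]$. Hence $u\le-v$.

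Conversely, $e^{-\bar\gamma h}e^{h\mathcal B}=e^{h\mathcal I}$ is the uncontrolled transition semigroup. Take a word with total duration $T-t$ and all $h_l>0$. Multiplied by $e^{-\bar\gamma(T-t)}$, it equals $\mathbb E[f(Z_T)]$ for the control that makes the minimizing choice in $\Theta$ at each of the $k$ dates. Words are continuous in $(h_0,\dots,h_k)$, because $\mathcal B$ is bounded and $\Theta$ is Lipschitz for the norm $\sup|\cdot|/\Psi$. As $T-t>0$, words with positive durations suffice in (3.7). Hence $-v\le u$. ∎

### 3.4 Comparison and characterization of the value function

We begin with the usual doubling of variables [7].

**Lemma 3.1.** *Let $w$ be a subsolution and $w'$ a supersolution of (3.4). Let $\alpha>0$ and $\chi\in C^1([0,T])$. Suppose that $(w-\alpha w')(\cdot,z)-\chi$ attains its maximum at $\tau_0>0$, and that $w'<\mathcal Mw'$ at $(\tau_0,z)$. Then $\partial_\tau\chi(\tau_0)\le\mathcal B(w-\alpha w')(\tau_0,z)$.*

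**Proof.** Let $(\tau_k,\tau_k')$ maximize
$$w(\tau,z)-\alpha w'(\tau',z)-\chi(\tau)-k|\tau-\tau'|^2-|\tau-\tau_0|^2 .$$
Then $\tau_k,\tau'_k\to\tau_0$, $w(\tau_k,z)\to w(\tau_0,z)$ and $w'(\tau_k',z)\to w'(\tau_0,z)$. Since $\mathcal Mw'$ is lower semicontinuous, $w'<\mathcal Mw'$ at $(\tau'_k,z)$ for large $k$. Subtracting the two viscosity inequalities gives
$$\partial_\tau\chi(\tau_k)+2(\tau_k-\tau_0)\le\mathcal Bw(\tau_k,z)-\alpha\mathcal Bw'(\tau_k',z).$$
We conclude by the semicontinuity of $\mathcal Bw$ and $\mathcal Bw'$. ∎

The next proof uses approximate maxima over $z$, so that no coercive function is required.

**Proposition 3.3.** *Let $w$ be a subsolution and $w'$ a supersolution of (3.4). Then $w\le w'$ in each of the following cases.*

*(A) $J_\circ<\infty$.*

*(B) $J_\circ=\infty$, $w\le C\Psi$, $w'\ge\Psi/C$, and $\mathcal M\psi\ge\mu\psi$ for some $\mu>1$ and some function $\psi\asymp\Psi$ on $D_Z$.*

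**Proof.** (A) Put $\tilde\omega=(2C_0)^{-j}\omega$. Then $\tilde\omega\asymp\omega$, $\mathcal K^c\tilde\omega\le\tilde\omega/2$ and $\mathcal B\tilde\omega\le C_0\tilde\omega$. Take $r>2C_0$ and suppose that $\alpha:=\sup e^{-r\tau}(w-w')/\tilde\omega>0$. Choose $z$ at which the maximum over $\tau$ is $\alpha_z>\alpha/2$, attained at $\tau_0$.

If $w'\ge\mathcal Mw'$ at $(\tau_0,z)$, then at this point
$$w-w'\le\max_c\mathcal K^c(w-w')\le\tfrac{\alpha}{2}e^{r\tau_0}\tilde\omega,$$
which is false. So $w'<\mathcal Mw'$ there. If $\tau_0=0$, this gives $w\le f\le w'$, which is false as well. Lemma 3.1 with $\chi=\alpha_ze^{r\tau}\tilde\omega(z)$ now yields $r\alpha_z\le C_0\alpha$, a contradiction.

(B) Choose $C_1$ with $\psi\le C_1f$. For $\delta\in(0,1)$, put $w_\delta=w+\delta e^{-\tau}\psi$. Superadditivity gives $\mathcal Mw_\delta\ge w_\delta+c_\delta\Psi$ for some $c_\delta>0$. We claim that the finite number $\alpha:=\sup w_\delta/w'$ is at most $1+\delta C_1$. The result then follows by letting $\delta\to0$.

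Suppose not. Choose $z$ such that $\alpha_z:=\sup_\tau(w_\delta/w')(\tau,z)$ exceeds $1+\delta C_1$ and is close to $\alpha$. The upper semicontinuous function $(w_\delta-\alpha_zw')(\cdot,z)$ attains its maximum $0$ at some $\tau_0$. On the whole domain,
$$w_\delta-\alpha_zw'\le(1-\alpha_z/\alpha)\,w_\delta\le\iota\Psi,$$
where $\iota>0$ can be made arbitrarily small by the choice of $z$. For small $\iota$, we get at $(\tau_0,z)$
$$\alpha_z\mathcal Mw'\ge\mathcal Mw_\delta-C\iota\Psi\ge w_\delta+(c_\delta-C\iota)\Psi>\alpha_zw'.$$
If $\tau_0=0$, it follows that $w'\ge f$ at this point, so $\alpha_z\le1+\delta C_1$. Hence $\tau_0>0$. Lemma 3.1 with $\chi=-\delta e^{-\tau}\psi(z)$ gives
$$\delta e^{-T}\psi(z)\le\mathcal B(w-\alpha_zw')(\tau_0,z)\le C\iota\Psi(z).$$
This is impossible for small $\iota$. ∎

We can now state the main result.

**Theorem 3.1.** *Let $J_\circ\le\infty$ and $\varrho\ge0$.*

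*(i) The value function is a continuous solution of (3.3), and it is the smallest supersolution in $\mathbf L^{\exp}_\infty$. With $\Gamma$ as in (3.6), for $0\le t\le t+h<T$,*
$$e^{-\bar\gamma h}|v(t+h,z)|\le|v(t,z)|\le e^{(\Gamma-\bar\gamma)h}|v(t+h,z)| .$$

*(ii) If $J_\circ<\infty$, then $v$ is the unique solution in $\mathbf L^{\exp}_\infty$.*

*(iii) If $J_\circ=\infty$ and $\varrho>\varrho_*$, then $v\in\mathbf L_U$ and $v$ is the unique solution in $\mathbf L_U$.*

*(iv) If $J_\circ=\infty$ and $\varrho<\varrho_*$, then (3.3) has no supersolution, and hence no solution, in $\mathbf L_U$.*

**Proof.** Part (i) follows from Propositions 3.1 and 3.2. (The minimality of $v$ was anticipated in [5, Remark 3.4].) Part (ii) follows from (i) and Proposition 3.3(A).

(iii) By (3.5), there are $k\ge1$ and $\mu>1$ with $\mathcal M^k\Psi\ge\mu^k\Psi$. Set $\psi=\sum_{l=0}^{k-1}\mu^{-l}\mathcal M^l\Psi$. Then $\psi\asymp\Psi$, and superadditivity gives
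$$\mathcal M\psi\ge\mu\big(\psi-\Psi+\mu^{-k}\mathcal M^k\Psi\big)\ge\mu\psi .$$
A small positive multiple of $\psi$ is a subsolution of (3.4), so it lies below $V$. Hence $v\in\mathbf L_U$. Uniqueness follows from Proposition 3.3(B).

(iv) A supersolution in $\mathbf L_U$ provides a function $u\asymp\Psi$ with $u\le\mathcal Mu$. Then $\mathcal M^k\Psi\ge\Psi/C$ for all $k$, and (3.5) gives $\varrho\ge\varrho_*$. ∎

### 3.5 The critical case

The following condition is weaker than the conjunction of Assumptions 3.3 and 3.5 of [5] on the kernels, as it does not involve $\beta$.

**Assumption 3.1.** *The kernel $\lambda$ depends on $p$ only through the spread, and there is $\bar Q$ such that $\epsilon^{\mathfrak b},\epsilon^{\mathfrak a}\le\bar Q$ a.s.*

**Theorem 3.2.** *Let $J_\circ=\infty$ and let Assumption 3.1 hold.*

*(i) If $\varrho<\varrho_*$, there is $z$ with $v(\cdot,z)\equiv0$. In other words, the certainty equivalent at $z$ is infinite.*

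*(ii) If $\varrho=\varrho_*$, then $v\in\mathbf L_U$ and (3.3) has infinitely many continuous solutions in $\mathbf L_U$.*

**Proof.** Write $V_0=V(0)$. By (3.10), $V_0(z)$ is the infimum of the expected final value of $f$ over bursts of bounded length from $z$. By (3.8), $v\in\mathbf L_U$ if and only if $V_0\asymp\Psi$, and $v(\cdot,z)\equiv0$ if and only if $V_0(z)=0$.

The set $D_1=\{\tilde q^{\mathfrak b}\le\bar Q,\ \tilde q^{\mathfrak a}\le\bar Q\}$ is stable under the MM's messages. Let $y=(p^{\mathfrak a}-p^{\mathfrak b},q,i,n,b)$. The function $f$ is the product of $\Psi$ and a function of $y$. Each $\mathcal K^c$ preserves this form, and $\mathbf C(z)$ depends only on $y$. On $D_1$, the variable $y$ takes finitely many values. We refer to these facts as *finiteness*.

*Step 1: if $V_0>0$ on $D_1$, then $V_0\asymp\Psi$.* Consider a burst from $z$, and let $\vartheta\le\infty$ be its entrance time into $D_1$. Let $1\le l\le\vartheta$. After $l-1$ messages, one side has $\tilde q>\bar Q$. Its queue has never been renewed, so its price $x$ has not moved. The first $l$ messages therefore buy at prices at least $x$ and sell at prices at most $x$, and $g+ix$ has not increased. Hence $Y_l\le Y_0+3I^*\mathfrak d$, and
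$$\Psi(Z_l)\ge C^{-1}e^{\eta\varrho l}\,\Psi(z)\qquad\text{for }l\le\vartheta.\tag{3.11}$$
If $V_0>0$ on $D_1$, then $V_0\ge\Psi/C$ on $D_1$ by finiteness. For a burst of bounded length $L$, we obtain
$$\mathbb E[f(Z_L)]\ge\mathbb E\big[f(Z_L)\mathbf 1_{L<\vartheta}+V_0(Z_\vartheta)\mathbf 1_{\vartheta\le L}\big]\ge\Psi(z)/C .$$
This proves the claim. Together with Theorem 3.1(i) and (iv), it proves part (i).

*Step 2: if $D_0:=\{z\in D_1:V_0(z)=0\}$ is not empty, then $\varrho<\varrho_*$.* By (3.10), at each point of $D_0$ some message keeps the state in $D_0$ a.s. Let $\mathcal M_0$ and $\Theta_0$ be the operators on $D_0$ defined with such messages only. Put $u=\lim_k\Theta_0^kf$ on $D_0$, so that $u\le\mathcal M_0u$, and put $u=0$ on $D_1\setminus D_0$.

For small $\iota>0$, we have on $D_1$
$$V_0+\iota u\le f,\qquad V_0+\iota u\le\mathcal M(V_0+\iota u).$$
The only point to check concerns a message $c$ that can leave $D_0$ from $z\in D_0$. In that case $\mathcal K^cV_0(z)>0$, and finiteness provides a uniform $\iota$. The two inequalities give $V_0+\iota u\le\Theta^kf$ on $D_1$ for every $k$. Hence $u=0$, and by finiteness $\Theta_0^kf\le f/2$ on $D_0$ for some $k$.

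Now raise the fee to $\varrho+\delta$, where $\delta>0$ and $e^{\eta\delta k}<2$. Denote the new objects by $f'=e^{\eta\delta j}f$ and $V_0'$, and let $\alpha=\sup_{D_0}V_0'/f'\le1$. On $D_0$,
$$V_0'\le\Theta_0^kV_0'\le\alpha\,\Theta_0^kf'\le\tfrac12\alpha\,e^{\eta\delta k}f' .$$
So $\alpha=0$. Theorem 3.1(iii) then implies $\varrho+\delta\le\varrho_*$.

*Step 3: a fixed point of $\mathcal M$.* Let $\varrho=\varrho_*$. Steps 1 and 2 give $V_0\asymp\Psi$. The sequence $\mathcal M^kV_0$ increases to a function $H$ with values in $(0,\infty]$. By monotone convergence, and since $\mathbf C(z)$ is finite, $\mathcal MH=H$.

We claim that $H(z_0)<\infty$ for some $z_0$. If $\varrho=0$, this follows from the idle burst. Let $\varrho>0$, and suppose that $H=\infty$ on $D_1$. By finiteness, $\mathcal M^{k_0}\Psi\ge2\Psi$ on $D_1$ for some $k_0$. So there is $\mu\in(1,e^{\eta\varrho}]$ such that $\mathcal M^k\Psi\ge C^{-1}\mu^k\Psi$ on $D_1$ for all $k$. For any burst of $k$ messages from any $z$, (3.11) then gives
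$$\mathbb E[\Psi(Z_k)]\ge C^{-1}\mathbb E\big[\mu^{k-\vartheta\wedge k}\,\Psi(Z_{\vartheta\wedge k})\big]\ge C^{-1}\mu^k\Psi(z).$$
By (3.5), this means $\varrho>\varrho_*$, a contradiction.

*Step 4: infinitely many solutions.* For $\iota\in(0,1]$, let $f_\iota=\min\{f,\iota H\}$. Since $\iota V_0\le f_\iota\le f$, Proposition 3.1 applies to $w_\iota=V^{f_\iota}$. The function $\iota V_0$ is a subsolution for the datum $f_\iota$, so $w_\iota\asymp\Psi$. Moreover, $\mathcal Mw_\iota(0)\le\iota\mathcal MH=\iota H$. By (3.10),
$$w_\iota(0)=\min\{f,\iota H,\mathcal Mw_\iota(0)\}=\min\{f,\mathcal Mw_\iota(0)\}.$$
Thus $w_\iota$ solves (3.4) with the original datum $f$. As $0<w_\iota(0,z_0)\le\iota H(z_0)$, infinitely many of these continuous solutions are distinct. ∎

### 3.6 Numerical resolution

The scheme of [5, Proposition 3.2] is shown there to converge, without a rate, for $J_\circ<\infty$ and bounded supports. We consider a variant in which the obstacle is fully resolved at each step. Let $\Pi=\lim_k\Theta^k$, so that $\Pi u$ is the largest function below $u$ that satisfies $\Pi u\le\mathcal M\Pi u$. For $h=T/N$, set
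$$V^N_0=\Pi f,\qquad V^N_{k+1}=\Pi\big((1+h\mathcal B)V^N_k\big).$$

**Proposition 3.4.** *For all $J_\circ\le\infty$, $\varrho\ge0$ and $k\le N$,*
$$e^{-\Gamma^2T^2/(2N)}\,V(kh)\le V^N_k\le V(kh).$$

**Proof.** We have $V^N_k\le V^N_{k+1}\le(1+h\mathcal B)V^N_k$, so the piecewise affine interpolation $w$ of $(V^N_k)$ satisfies (3.9). By concavity of $\mathcal M$, it also satisfies $w\le\mathcal Mw$. It is therefore a subsolution, which gives the upper bound.

Let $h'=\Gamma^{-1}\log(1+\Gamma h)\in[h-\Gamma h^2/2,\,h]$. By (3.8) and (3.9), $V(\tau+h')\le(1+h\mathcal B)V(\tau)$. Since $V=\Pi V$, induction gives $V(kh')\le V^N_k$. Finally, $V(kh)\le e^{\Gamma k(h-h')}V(kh')$ by (3.8). ∎

## 4 The size of the critical fee

In this section $J_\circ=\infty$ and $\zeta=\eta\mathfrak d$. In the proofs, prices and wealth are measured in ticks.

### 4.1 An explicit upper bound

When a queue is emptied, let $\xi$ be the size of the new queue on the same side. Let $\underline q\ge1$ be such that $\xi\ge\underline q$ a.s. on $\{\epsilon=1\}$, for all $(p,q,c)$. Define
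$$\Lambda=\inf\int\Big(e^{\zeta(\underline q-I^*)}\mathbf 1_{\epsilon=1}+e^{\zeta(\xi\wedge\underline q)}\mathbf 1_{\epsilon=0}\Big)\,d\lambda(\cdot|p,q,c),$$
where the infimum is over all $(p,q,c)$ such that $c$ empties a queue.

**Theorem 4.1.** *For every kernel $\lambda$,*
$$\varrho_*\le\eta^{-1}\log^+(1/\Lambda)\le\mathfrak d\,(I^*-\underline q)^+ .$$
*In particular, if $I^*\le\underline q$, then $v$ is the unique solution of (3.3) in $\mathbf L_U$ for every $\varrho>0$.*

The MM can move a quote without trading, by posting inside the spread and then cancelling. We therefore mark his wealth at a price that reacts more slowly than the mid-price.

**Proof.** Fix a burst. Let $\pi_0=p^{\mathfrak b}_0$, and let $\pi_l$ be the point of $[p^{\mathfrak b}_l,p^{\mathfrak a}_l]$ closest to $\pi_{l-1}$. This integer moves by at most one at each step.

Call a quote *exposed* if it has moved during the burst and its last move was outward, that is, upward for the ask and downward for the bid. Over the first $k$ messages, let $A_k$ be the volume traded with other participants at exposed quotes. Let $N_k$ be the number of outward moves made by quotes that were already exposed.

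*Step 1: $\pi$ moves at most $N_k+2$ times.* Fix an integer $x$. When $\pi$ moves from $x$ to $x+1$, we have $p^{\mathfrak b}=x+1$ and $p^{\mathfrak a}\ge x+2$. When it moves from $x+1$ to $x$, we have $p^{\mathfrak a}=x$ and $p^{\mathfrak b}\le x-1$.

Between a downward crossing of the edge $\{x,x+1\}$ and the next upward crossing, the ask must therefore make two consecutive moves $x\to x+1\to x+2$. The second of them is counted in $N_k$. Symmetrically, between an upward crossing and the next downward one, the bid makes a counted move $x\to x-1$. The same holds before the first crossing, unless $p^{\mathfrak b}_0\le x<p^{\mathfrak a}_0$. There are at most two such $x$. Distinct crossings are assigned distinct moves, which proves the claim.

*Step 2: a pathwise bound.* If the ask is exposed, then $\pi\le p^{\mathfrak a}-1$. Indeed, just before its last move the ask was at $p^{\mathfrak a}-1$, and the bid has not exceeded this level since. Similarly, $\pi\ge p^{\mathfrak b}+1$ if the bid is exposed.

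Consequently, no trade increases $g+i\pi$, and each unit counted in $A_k$ decreases it by at least one. A move of $\pi$ increases it by at most $I^*$. Since $|\pi-m|\le1$, Step 1 gives
$$Y_k-Y_0\le I^*N_k-A_k+4I^*.\tag{4.1}$$

*Step 3: an exponential estimate.* For each side, let $d=(\underline q-\tilde q)^+$ if its quote is exposed, and $d=0$ otherwise. Put
$$\Xi_k=\exp\big(\zeta(A_k-I^*N_k-d^{\mathfrak b}_k-d^{\mathfrak a}_k)\big),\qquad\Xi_0=1 .$$
A message that empties no queue does not decrease $\Xi$, because any increase of $d$ is matched by an increase of $A$.

Suppose that a message empties the ask; the bid is symmetric. Then $d^{\mathfrak b}$ does not increase. If the ask was not exposed, then $d^{\mathfrak a}=0$ before and after, and $N$ is unchanged, so $\Xi$ does not decrease. If it was exposed, then $A$ increases by $\tilde q^{\mathfrak a}$, and $\tilde q^{\mathfrak a}+d^{\mathfrak a}\ge\underline q$ before the message. So $\Xi$ is multiplied by at least
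$$e^{\zeta\underline q}\Big(e^{-\zeta I^*}\mathbf 1_{\epsilon=1}+e^{-\zeta(\underline q-\xi)^+}\mathbf 1_{\epsilon=0}\Big),$$
whose conditional mean is at least $\Lambda$.

Hence $\mathbb E[\Xi_k]\ge(\Lambda\wedge1)^k$. By (4.1),
$$\mathbb E\big[e^{-\zeta(Y_k-Y_0)}\big]\ge e^{-4\zeta I^*}(\Lambda\wedge1)^k,$$
which gives the first inequality of the theorem. The second follows from $\Lambda\ge e^{-\zeta(I^*-\underline q)^+}$. ∎

### 4.2 Homogeneous books

**Assumption 4.1.** *Regenerated queues have size at most $\bar Q$. Whenever a queue is emptied, $\epsilon=1$ with probability $\theta\in(0,1)$, and given $\epsilon=0$ the refill $\xi$ has law $\nu$. Neither $\theta$ nor $\nu$ depends on the side or on $(p,q,c)$.*

We set
$$\mathcal R=(1-\theta)\int e^{\eta\mathfrak dx}\,\nu(dx).$$

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(i) If $\mathcal R<1$, then for every sufficiently large $I^*$ we have $\varrho_*>0$, and $v\equiv0$ for all sufficiently small $\varrho\ge0$.*

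*(ii) If $\nu$ is supported by $[1,\underline q]$, then $\varrho_*=0$ for every $I^*$ if and only if $\mathcal R\ge1$.*

**Proof.** If $\nu$ is supported by $[1,\underline q]$, then $\Lambda\ge\mathcal R$. So (ii) follows from (i) and Theorem 4.1. We prove (i) by constructing a profitable burst that can be repeated.

Let $X$ have the law of the total volume of successive refills on one side before the price moves. For $\zeta'>\zeta$ close to $\zeta$,
$$\mathbb E[e^{\zeta'X}]=\frac{\theta}{1-(1-\theta)\int e^{\zeta'x}\nu(dx)}<\infty .$$
Put $K=I^*-1\ge2$. Call a state *flat* if its spread is two ticks, $n=0$ and $|i|\le K$.

*Step 1: two elementary bursts.* An upward *push* starts from quotes $(x-1,x)$, with $n=0$ and $|i|\le K$. The MM buys one unit if his inventory is below $K$, and sells one unit otherwise. He repeats this until a quote moves. The final state is flat.

Let $R$ be the volume that must be bought to move the ask, refills included. The push uses at most $2R$ messages. Writing $i$ for the initial inventory, there are two cases.

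- If $i+R\le K$, he only buys at $x$ and the final mid-price is $x$. The final $Y$ equals the initial value of $g+ix$, and the final inventory is $i+R$.
- If $i+R>K$, he sells at most $i+R-K$ units at $x-1$. The final mid-price is $x$ or $x-1$, and the final inventory is $K$ or $K-1$. The final $Y$ is at least the initial value of $g+ix$ minus $i+R$.

An upward *probe* starts from a flat state with mid-price $x$. The MM posts one unit for sale at $x$ and cancels it, which empties the ask. If $\epsilon=1$, the state is flat again, with the same $i$ and $Y$. If $\epsilon=0$, he makes an upward push. The volume $R$ of a probe, taken to be $0$ in the first case, has the law of $X$. Downward probes are symmetric.

*Step 2: a cycle.* From a flat state, the MM goes through three phases.

1. He makes downward probes until $i\le-1$, and none if this already holds.
2. He makes upward probes until $i\ge1$.
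3. He buys one unit at a time, until the quotes move or $i=K$.

The cycle ends in a flat state. We realize it with independent i.i.d. sequences of outcomes, one for each phase and each side. An outcome is either a price move or a refill size.

In phase 2, only the last probe can have $i+R\ge1$. Consider the first refill that brings the initial inventory of the phase plus the cumulated refills to at least $1$. Let $X_2$ be the volume of the refills that follow it before the next price move. Then $X_2$ has the law of $X$, and $i+R\le\bar Q+X_2$ in the last probe. Define $X_1$ in the same way for phase 1, taking an independent copy of $X$ if that phase is empty.

The ask is renewed in phase 2. So the volume needed to move it in phase 3 is at most $\bar Q+X_3$, where $X_3$ is the corresponding refill volume. If the quotes move in phase 3, the new mid-price equals the purchase price. Then $Y$ increases by the inventory held at the start of the phase, which is at least $1$. Otherwise $Y$ decreases by at most $\bar Q+X_3$.

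The variables $X_1,X_2,X_3$ are independent copies of $X$. Let $\Sigma=3\bar Q+X_1+X_2+X_3$. The gain $\Delta Y$ over the cycle is at least $1$ on $\{\Sigma\le K\}$, and it is always at least $-\Sigma$. Therefore
$$\mathbb E[e^{-\zeta\Delta Y}]\le e^{-\zeta}+\mathbb E\big[e^{\zeta\Sigma}\mathbf 1_{\Sigma>K}\big].$$
The law of $\Sigma$ does not depend on $K$, so the right-hand side is less than $1$ for all large $K$. Fix such a $K$.

*Step 3: the fees.* Each of the first two phases contains at most $K+1$ probes with $R>0$. A probe has $R>0$ with probability $1-\theta$ and uses at most $2+2R$ messages. Phase 3 uses at most $K$ messages. So the length $L$ of the cycle has an exponential moment that is bounded uniformly in the flat initial state. By Hölder's inequality, for all small $\varrho\ge0$,
$$\mu:=\sup_{z\text{ flat}}\mathbb E\big[e^{\eta\varrho L-\zeta\Delta Y}\big]<1\qquad\text{and}\qquad\mathbb E\big[e^{\eta\varrho L+\zeta\Sigma}\big]<\infty .$$

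Let $V_0=V(0)$. Since $V_0\le\mathcal MV_0$, we have $V_0(z)\le\mathbb E[V_0(Z_{L\wedge k})]$. Throughout the cycle $Y\ge Y_0-\Sigma-K$, and $V_0\le C\Psi$. Dominated convergence thus gives $V_0(z)\le\mathbb E[V_0(Z_L)]$. The supremum $\alpha$ of $V_0/\Psi$ over flat states therefore satisfies $\alpha\le\mu\alpha$, and $V_0=0$ on flat states.

The same limiting argument, applied to one push, gives $V_0=0$ whenever $n=0$ and $|i|\le K$, provided that $\zeta+2\eta\varrho\le\zeta'$. Any state can be brought into this set by at most two cancellations and one aggressive order. Hence $V_0\equiv0$, and $v\equiv0$ by (3.8). This holds for some $\varrho>0$, so Theorem 3.1(iii) gives $\varrho_*>0$. ∎

**Remark 4.1.** The regeneration law of [5, Section 3.6] has $\theta=3/4$ and $\underline q=5$, and its refills have size at most $3$. With $\eta=1$ and $\mathfrak d=0.01$, one finds $\mathcal R\approx0.255$. For this law, $\varrho_*=0$ if $I^*\le5$, whereas for large $I^*$ the uncapped problem degenerates at small fees. For the value $I^*=7$ used in [5], Theorem 4.1 gives $\varrho_*\le0.0102$. We do not determine whether $\varrho_*>0$ in that case.

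## 5 The high-frequency trader's problem

### 5.1 The control problem

The trader of [5, Section 4] hedges every trade with a futures contract priced at $m+S$, where
$$dS_t=\rho(\hat s-S_t)\,dt+\sigma(S_t)\,dW_t .$$
Here $\rho\ge0$, $W$ is a Brownian motion, and $\sigma$ is Lipschitz with bounded support. The process $S$ stays in a compact interval $D_S$ that contains $\hat s$ and this support.

Buying one unit at price $x$ changes $g$ by $-(x-m-S+\kappa)$, and selling one unit changes it by $x-m-S-\kappa$. Here $m$ is the mid-price just before the trade, and $g$ now ranges over $\mathbb R$. With $Y=g-is$, the utility is
$$U(s,z)=-\exp\Big(-\eta\Big\{Y-|i|\Big(\tfrac{p^{\mathfrak a}-p^{\mathfrak b}}2+\kappa\Big)-\kappa\big([i^+-q^{\mathfrak b}]^++[i^--q^{\mathfrak a}]^+\big)-\varrho j\Big\}\Big).$$
The value function, the weight $\Psi=e^{-\eta(Y-\varrho j)}$ and the two classes are defined as before. Again $\Psi\le-U\le C\Psi$.

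### 5.2 The dynamic programming equation

Let $\mathcal A=\rho(\hat s-s)\partial_s+\frac12\sigma^2\partial_{ss}^2$. The equation is
$$\begin{aligned}\min\{-\partial_t\varphi-\mathcal A\varphi-\mathcal I\varphi,\ \varphi-\mathcal K\varphi\}&=0&&\text{for }t<T,\\ \min\{\varphi-U,\ \varphi-\mathcal K\varphi\}&=0&&\text{for }t=T.\end{aligned}\tag{5.1}$$
We use the first assertion of [5, Theorem 4.1]. It states that $v$ is a viscosity solution of (5.1), provided that $\mathcal I$ and $\mathcal K$ map upper (resp. lower) semicontinuous functions of $\mathbf L^{\exp}_\infty$ to functions of the same kind.

**Theorem 5.1.** *Let $J_\circ=\infty$. For every $\varrho\ge0$, the value function belongs to $\mathbf L_U$ and solves (5.1). If $\varrho>0$, it is continuous on $\{t<T\}$ and is the unique solution in $\mathbf L_U$. If $\varrho=0$, there are infinitely many solutions in $\mathbf L_U$.*

**Proof.** A message changes $g$, $p$ and $j$ by bounded amounts that are continuous in $s$. The set $\mathbf C(z)$ is finite, non-empty and independent of $(s,g)$. By Fatou's lemma, the condition quoted above holds, so $v$ is a solution.

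Under any control, $Y_T-Y_{t-}\le2I^*\mathfrak dN-\int_t^TI_u\,dS_u$, where $I$ is the inventory and $N$ is the number of other messages. The expectation of the right-hand side is bounded uniformly, so Jensen's inequality gives $-v\ge\Psi/C$. If the trader sends nothing, at most $2I^*$ of her units are executed and $|Y_T-Y_{t-}|\le C$. Hence $v\in\mathbf L_U$.

We now change variables as in (3.4). An aggressive order does not increase $Y$, and a message without a trade leaves $Y$ unchanged. Therefore
$$\mathcal M\Psi=e^{\eta\varrho}\Psi .$$
Choose $r$ such that $r\Psi+\mathcal A\Psi\ge\Psi$. If $\varrho=0$, then for every $\iota\in(0,1]$ the function $w=\iota e^{-r\tau}\Psi$ satisfies
$$w=\mathcal Mw,\qquad\partial_\tau w-\mathcal Aw-\mathcal Bw\le0,\qquad w(0)\le-U .$$
At the endpoints of $D_S$, $\sigma$ vanishes and the drift does not point outward. So each such $w$ is a viscosity solution.

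Let $\varrho>0$. Lemma 3.1 holds for maxima in $(\tau,s)\in[0,T]\times D_S$ and smooth $\chi$, with $\partial_\tau\chi-\mathcal A\chi$ in place of $\partial_\tau\chi$. To see this, let $(\tau_0,s_0)$ be the maximum point and $g_0$ the cash coordinate of $z$. Keep $g,g'$ in a compact neighbourhood of $g_0$, and add to the penalization the terms
$$k|s-s'|^2+|s-s_0|^4+k|g-g_0|^2+k|g'-g_0|^2 .$$
The maximizers and the values of $w$ and $w'$ converge as before. Apply the theorem of sums [7, Theorem 3.2], which is valid on locally compact sets. No derivative in $g$ enters the equation. Since the drift and $\sigma$ are Lipschitz, the additional terms are at most $Ck|s_k-s_k'|^2+o(1)$, which tends to $0$.

The proof of Proposition 3.3(B) now applies with $\psi=\Psi$, $\mu=e^{\eta\varrho}$ and $w_\delta=w+\delta e^{-r\tau}\Psi$, the suprema at fixed $z$ being taken over $(\tau,s)$. In its last step, $\chi=-\delta e^{-r\tau}\Psi$ satisfies $\partial_\tau\chi-\mathcal A\chi\ge\delta e^{-rT}\Psi$, which gives the same contradiction. Comparison thus holds in $\mathbf L_U$, and it yields continuity and uniqueness. ∎

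## 6 Conclusion

With a cap on the number of orders, the market maker's equation characterizes his value without further assumptions. Without a cap, it does so among functions comparable to the utility when the fee exceeds the manipulation rate $\varrho_*$, and it has no such solution below that rate. Under Assumption 3.1, the condition $\varrho>\varrho_*$ is necessary and sufficient. For the uncapped pair trader, whose hedge removes any gain from moving the mid-price, the threshold is zero. Two questions remain open: the critical case for general kernels, and a closed formula for $\varrho_*$ when it is positive.

## References

[1] M. Akian, S. Gaubert and R. Nussbaum. A Collatz–Wielandt characterization of the spectral radius of order-preserving homogeneous maps on cones. arXiv:1112.5968.

[2] G. Aleksanyan. Optimal regularity in the optimal switching problem. arXiv:1410.1736.

[3] P. Aubert, E. Chevalier and V. Ly Vath. Option market making with hedging-induced market impact. arXiv:2511.02518.

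[4] N. Baradel, B. Bouchard and N. M. Dang. Optimal control under uncertainty and Bayesian parameters adjustments. *SIAM J. Control Optim.* 56, 2018.

[5] N. Baradel, B. Bouchard, D. Evangelista and O. Mounjid. Optimal inventory management and order book modeling. *ESAIM Proc. Surveys* 65:145–181, 2019. Numbering refers to arXiv:1802.08135.

[6] R. Cont and A. de Larrard. Price dynamics in a Markovian limit order market. *SIAM J. Financial Math.* 4, 2013.

[7] M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. *Bull. Amer. Math. Soc.* 27, 1992.

[8] X. Guo, A. Kurushima, A. Piunovskiy and Y. Zhang. On gradual-impulse control of continuous-time Markov decision processes with exponential utility. arXiv:1811.11704.

[9] W. Huang, C.-A. Lehalle and M. Rosenbaum. Simulating and analyzing order book data: the queue-reactive model. *J. Amer. Statist. Assoc.* 110, 2015.

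[10] G. Huberman and W. Stanzl. Price manipulation and quasi-arbitrage. *Econometrica* 72, 2004.

[11] K. Ishii. Viscosity solutions of nonlinear second order elliptic PDEs associated with impulse control problems. *Funkcial. Ekvac.* 36, 1993.

[12] N. L. P. Lundström, K. Nyström and M. Olofsson. Systems of variational inequalities for non-local operators related to optimal switching problems: existence and uniqueness. arXiv:1306.4520.

[13] M. Nisio. On a non-linear semi-group attached to stochastic optimal control. *Publ. Res. Inst. Math. Sci.* 12, 1976.

[14] C. Reisinger and Y. Zhang. Error estimates of penalty schemes for quasi-variational inequalities arising from impulse control problems. arXiv:1901.07841.

[15] R. C. Seydel. General existence and uniqueness of viscosity solutions for impulse control of jump-diffusions. arXiv:1101.0172.
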